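# Nested Anchoring Beyond Hilbert Space: Rigidity, Slow Divergence, and Exact Growth Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Alpay, Kilictas and Alakkad [1] use the fact that, in Hilbert space, successive metric projections onto nested closed affine sets with a one-point intersection converge. They also list uniformly convex Banach spaces among the geometries suitable for such *anchors*. We show that the convergence theorem admits almost no extension to that class. If all anchored orbits in a uniformly convex space are merely *bounded*, then the space is isomorphic to a Hilbert space, and its *given norm* satisfies the parallelogram law in the limit along weakly null sequences. Among shift-invariant norms, the theorem therefore holds exactly for the Hilbert norms. Three examples complement this result. There is a space with no Euclidean plane in which every orbit converges. For every $\eta>0$, the norm $(\|x\|_2^2+\eta\|x\|_\infty^2)^{1/2}$ has unbounded orbits, although doubling takes a time exponential in $1/\eta$. In $L_p$ we find the exact worst-case growth after any number of steps.

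## Executive Summary

The main result is the rigidity theorem (Theorem 6.1), with an exact classification for shift-invariant norms (Corollary 6.2) and a dimension-free form (Corollary 6.3). The isomorphic conclusion follows quickly from the complemented subspace theorem (§3). Most of the work concerns the given norm. A conformal map onto an ellipse turns an arbitrarily small failure of orthogonality into arbitrarily large growth, provided Euclidean steps are also available (§4). We then show that boundedness of orbits itself supplies those steps (§5). The examples are in §8.

## 1. Preliminaries and Notation

**Spaces and functionals.** All spaces are real. Throughout, $X$ is a uniformly convex Banach space, that is,
$$\omega_X(\varepsilon):=\sup\{\|a-b\|:\ \|a\|,\|b\|\le1,\ \|a+b\|\ge2(1-\varepsilon)\}\to0\quad(\varepsilon\to0).$$
Thus $X$ is reflexive, and the metric projection $P_{\mathcal A}$ onto a nonempty closed affine set is single-valued. Single bars $|\cdot|$ denote a Hilbert norm.

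A functional $g\ne0$ is *$\varepsilon$-norming* for $d\ne0$ if $g(d)\ge(1-\varepsilon)\|g\|\|d\|$, and *norming* if this holds with $\varepsilon=0$. Fix a positively homogeneous map $J:X\to X^*$ with $\|Jx\|=\|x\|$ and $Jx(x)=\|x\|^2$. Since $2Jx$ is a subgradient of $\|\cdot\|^2$, every $C^1$ curve satisfies
$$\tfrac{d}{dt}\|D_t\|^2=2JD_t(\dot D_t)\quad\text{for almost every }t.\tag{1}$$

**Anchors.** An *anchor chain* is a sequence of closed affine sets $\mathcal A_1\supseteq\mathcal A_2\supseteq\cdots$ with intersection $\{z\}$. Its *orbits* are given by $x_k=P_{\mathcal A_k}x_{k-1}$, with $x_0\in X$. We translate so that $z=0$, which makes the anchors linear. Call $X$ *anchor-stable* if every orbit of every chain is bounded. This property passes to closed subspaces.

**Semi-orthogonality.** A finite sequence $d_1,\dots,d_n$ is *semi-orthogonal* if $\|d_k\|\le\|d_k+w\|$ for all $k$ and all $w\in\operatorname{span}(d_{k+1},\dots,d_n)$. Terms may be rescaled, and zero terms dropped. For nonzero terms, Hahn–Banach gives an equivalent condition: each $d_k$ has a norming functional $g_k$, and these satisfy
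$$g_k(d_l)=0\qquad(k<l).\tag{2}$$
Any sequence of pairs $(d_k,g_k)$ satisfying (2) is called *triangular*. Let $\kappa(X)\in[1,\infty]$ be the least constant such that
$$\Big\|\sum_{k>j}d_k\Big\|\le\kappa(X)\Big\|\sum_kd_k\Big\|$$
for all semi-orthogonal sequences and all $j$. For successive projections onto nested subspaces, the sequence
$$x_0-x_1,\ \dots,\ x_{n-1}-x_n,\ x_n\tag{3}$$
is semi-orthogonal. Hence $\|x_n\|\le\kappa(X)\|x_0\|$.

*Table 1. Further notation.*

| Symbol | Meaning |
|---|---|
| $\Delta(x,y)$ | The defect $\lVert x+y\rVert^2+\lVert x-y\rVert^2-2\lVert x\rVert^2-2\lVert y\rVert^2$ |
| $e_i$ | Standard unit vectors |
| $g\otimes h$ | The functional $v\otimes h'\mapsto g(v)\langle h,h'\rangle$ |
| $uu'$, $u^N$ | Concatenation and $N$-fold repetition of finite sequences |
| $\Gamma(u)$ | The matrix $\sum_i u(i)\otimes u(i)$ of a finite sequence of vectors |

## 2. Related Work and Positioning

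The starting point is the nested-anchor result [1, Prop. 7.1], together with the discussion of Banach geometries in [1, §§9.1, 11]. That paper notes that metric projections need not be nonexpansive outside Hilbert space, and does not decide whether nested anchors still converge there.

The closest classical characterization is due to Stiles [11]; see also [3]. It says that, in dimension at least three, convergence of alternating metric projections to the *nearest* point of the intersection forces a Hilbert norm. Our hypothesis prescribes no limit, and it holds in every finite-dimensional space. The linear operators $R_n$ of §3 are those of the Natural Greedy Algorithm of Dereventsov and Webster [5], who note that they can lose a factor $2^n$ in a general Banach space. Atcheson [2] gives an exponential upper bound for the conditioning of semi-orthogonal bases. The one-step constant in $L_p$ is Franchetti's [6]; see also [10]. We know of no earlier result that derives isometric information from boundedness of nested orbits.

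We use the theorem of Lindenstrauss and Tzafriri [9]: *a Banach space in which every closed subspace is complemented is isomorphic to a Hilbert space.* The limit construction in §6 is a vector-valued version of the spreading models of Brunel and Sucheston [4]. Lemma 5.2 borrows the rotation used in Gaussian interpolation. The end of Lemma 4.1 is the familiar failure of the basis property for translates whose spectral density has a double zero [7]. Proposition 8.3 uses the logarithmic bound for triangular truncation [8].

## 3. Flags, Uniform Bounds, and Isomorphic Rigidity

A *flag* is a decreasing sequence of closed subspaces $V_0\supseteq V_1\supseteq\cdots$, each of codimension at most one in its predecessor. If $V_k\ne V_{k-1}$, write $V_{k-1}=V_k\oplus\mathbb Rd$ with $P_{V_k}d=0$. Then $P_{V_k}(v+td)=v$, so $P_{V_k}$ is linear on $V_{k-1}$. Consequently
$$R_n:=P_{V_n}\cdots P_{V_1}|_{V_0}$$
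is a bounded linear projection onto $V_n$, and $\|R_n\|\le\kappa(V_0)$.

**Proposition 3.1 (Bounded orbits give a uniform bound).** *If $X$ is separable and anchor-stable, then $\kappa(V)<\infty$ for some closed subspace $V$ of finite codimension, and $X$ is isomorphic to a Hilbert space.*

*Proof.* Suppose no such $V$ exists. Let $\varphi_1,\varphi_2,\dots\in X^*$ separate points. We build a flag in stages, starting from $V_0=X$.

At stage $r$, let $V_n$ be the last space built. Choose a semi-orthogonal sequence of nonzero vectors $d_k\in V_n$ and an index $j$ with $\|\sum_{k>j}d_k\|>r\|\sum_kd_k\|$. With norming functionals as in (2), set $V_{n+k}=V_{n+k-1}\cap\ker g_k$ for $k\le j$. Then $R_{n+j}\sum_kd_k=\sum_{k>j}d_k$, so $\|R_{n+j}\|>r$. End the stage by intersecting with $\ker\varphi_r$.

The resulting flag has intersection $\{0\}$. By Banach–Steinhaus it has an unbounded orbit, a contradiction.

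Now let $W\subseteq V$ be a closed subspace. By separability, some flag starting at $V$ has intersection $W$. The pointwise weak limit of its operators $R_n$ along a free ultrafilter is a bounded projection of $V$ onto $W$. By [9], $V$ is isomorphic to a Hilbert space, and hence so is $X$. ∎

**Lemma 3.2 (Approximate norming; no accumulation of error).** *Let $\kappa(X)\le K$. Let $(d_k,g_k)_{k\le n}$ be triangular, with $g_k$ $\varepsilon$-norming for $d_k$. Then there is a linear operator $R$ on $X$ that fixes $\bigcap_k\ker g_k$ pointwise and satisfies*
$$\|R\|\le K,\qquad \|Rd_k\|\le K\omega_X(\varepsilon)\|d_k\|\quad(k\le n).$$

*Proof.* Take $V_k=\bigcap_{i\le k}\ker g_i$ and $R=R_n$. Normalize $\|d_k\|=1$ and put $w=P_{V_k}d_k$. Then $\|d_k-w\|\le1$, while applying $g_k$ gives $\|2d_k-w\|\ge2(1-\varepsilon)$. Hence $\|w\|\le\omega_X(\varepsilon)$. Since $d_k\in V_{k-1}$, we have $Rd_k=Rw$. ∎

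**Corollary 3.3 (Passage to limit spaces).** *If a Banach space $Y$ is finitely representable in $X$, then $Y$ is uniformly convex and $\kappa(Y)\le\kappa(X)$.*

*Proof.* Uniform convexity is inherited because it is a uniform condition on pairs of vectors. Assume $\kappa(X)<\infty$, and let $(d_k,g_k)$ be a triangular sequence of norming pairs in $Y$. Choose a linear map $T$ from the span of the $d_k$ into $X$ with $(1-\varepsilon)\|y\|\le\|Ty\|\le\|y\|$. In its range, apply Lemma 3.2 to $(Td_k,g_kT^{-1})_{k\le j}$. The resulting operator fixes $Td_k$ for $k>j$, so
$$(1-\varepsilon)\Big\|\sum_{k>j}d_k\Big\|\le\kappa(X)\Big\|\sum_kd_k\Big\|+\kappa(X)\,\omega_X(\varepsilon)\sum_{k\le j}\|d_k\|.$$
Let $\varepsilon\to0$. ∎

**Lemma 3.4 (Diffuse vectors have diffuse norming functionals).** *Suppose $\kappa(X)\le K$ and $C^{-1}|x|\le\|x\|\le C|x|$. For every $\varepsilon>0$ there is $\delta>0$ with the following property. If a finitely valued random vector $D$ satisfies $|D|\le1$ and $\mathbb E\langle D,u\rangle^2\le\delta|u|^2$ for all $u$, then*
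$$\mathbb E|JD(x)|\le\varepsilon|x|\quad\text{for all }x.$$

*Proof.* Otherwise there are $D_n$ with parameters $\delta_n\to0$, and $x_n$ with $|x_n|=1$, such that $\mathbb E|JD_n(x_n)|>\varepsilon$. The event $|JD_n(x_n)|>\varepsilon/2$ has probability at least $\varepsilon/(2C^2)$. On it, $\varepsilon/(2C)\le\|D_n\|\le C$.

Fix $m$, and take independent copies $D^1,\dots,D^m$ of $D_n$ conditioned on this event. For $k\ne l$, independence shows that $JD^k(D^l)$ and $\langle D^k,D^l\rangle$ have second moments $O(\delta_n)$. Choose a realization in which all these quantities are $o(1)$, and put $d_k=D^k/\|D^k\|$ and $f_k=Jd_k$. Then
$$f_k(d_l)=\delta_{kl}+o(1),\qquad \langle d_k,d_l\rangle=o(1)\ \ (k\ne l),\qquad |f_k(x_n)|\ge\frac{\varepsilon}{2C}.$$
Inverting the matrix $(f_k(d_l))$ gives functionals $g_k=f_k+o(1)$ with $g_k(d_l)=\delta_{kl}$.

Put $w=\sum_kg_k(x_n)d_k$. The operator of Lemma 3.2 fixes $x_n-w$, and $Rw=o(1)$. Thus $\|w\|\le(K+1)C+o(1)$. On the other hand, near-orthogonality gives $\|w\|\ge\varepsilon\sqrt m/(2C^3)-o(1)$. These bounds are incompatible for large $m$. ∎

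## 4. Amplifying a Single Defect

**Lemma 4.1 (Ellipse construction).** *Let $\eta>0$. For $b\in\mathbb Z$, equip $\ell_2(\mathbb Z)$ with the inner product*
$$\langle x,x'\rangle_b=\sum_ix(i)x'(i)+\eta\sum_{i\le b}x(i)x'(i).$$
*For every $\Lambda$ there are $n$ and nonzero vectors $a_b$, $|b|<n$, such that*
$$\langle a_b,a_c\rangle_b=0\quad(b<c),\qquad\Big|\sum_{b\ge1}a_b\Big|>\Lambda\Big|\sum_ba_b\Big|.$$

*Proof.* Let $\phi(z)=\sum_{j\ge1}\phi_jz^j$, with $\phi_1>0$, map the unit disc conformally onto the ellipse
$$\{w:\ 4(\operatorname{Im}w)^2+\eta|w|^2<\eta\}.$$
The coefficients are real, by symmetry and uniqueness of the Riemann map. They decay exponentially, because the boundary is analytic and so $\phi$ extends holomorphically across the circle. On the circle,
$$|\phi-\bar\phi|^2+\eta|\phi|^2=\eta.\tag{4}$$

Define an odd sequence $d$ by $d(-j)=\phi_j=-d(j)$ for $j\ge1$, and $d(0)=0$. Put $d_b=d(\cdot-b)$. If $r=c-b>0$, then
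$$\langle d_b,d_c\rangle_b=\sum_id(i)d(i-r)+\eta\sum_{j\ge1}\phi_j\phi_{j+r}.$$
This is the $r$-th Fourier coefficient of the left side of (4), so it vanishes.

Since $\sum_id(i)=0$, the nonzero sequence $s(i)=\sum_{j\le i}d(j)$ belongs to $\ell_1$. With $s_b=s(\cdot-b)$, we have $d_b=s_b-s_{b+1}$. Put $t_b=(1-|b|/n)_+$ and $a_b=t_bd_b$. Summation by parts gives
$$\sum_ba_b=\sum_b(t_b-t_{b-1})s_b,\qquad\sum_{b\ge1}a_b=s_1+\sum_{b\ge1}(t_b-t_{b-1})s_b.$$
By Young's convolution inequality, the first vector has norm at most $\|s\|_1\sqrt{2/n}$, and the second has norm at least $|s|-\|s\|_1/\sqrt n$. Take $n$ large. ∎

**Lemma 4.2 (One oblique pair suffices).** *Let $E$ be a Euclidean plane, $y\in E$ and $f\in E^*$. Assume that $f(y)\ne0$ and that $f$ is not a multiple of $\langle y,\cdot\rangle$. For every $\Lambda$ there are $L$, a finite triangular sequence $(v_k,g_k)$ in $E\otimes\mathbb R^L$ with $v_k\neq0$, scalars $t_k$, and an index $j$ such that*
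$$\Big|\sum_{k>j}t_kv_k\Big|>\Lambda\Big|\sum_kt_kv_k\Big|,\tag{5}$$
*and every pair is of one of two kinds:*

- **Euclidean:** $g_k=\langle v_k,\cdot\rangle$;
- **oblique:** $(v_k,g_k)=(y\otimes e_i,\ f\otimes e_i)$ *for some $i$.*

*Proof.* Choose a unit vector $p\perp y$. Put $\theta=f(p)/f(y)\ne0$, $p'=p-\theta y$ and $\eta=\theta^2|y|^2$. Then
$$f(p')=0,\qquad\langle p,p'\rangle=1,\qquad|p'|^2=1+\eta.$$
Define $\iota_b:\ell_2(\mathbb Z)\to E\otimes\ell_2(\mathbb Z)$ by
$$\iota_bx=\sum_{i\le b}x(i)\,p'\otimes e_i+\sum_{i>b}x(i)\,p\otimes e_i.$$
For $b\le c$ we have $\langle\iota_bx,\iota_cx'\rangle=\langle x,x'\rangle_b$.

Take $(a_b)$ from Lemma 4.1, with $\Lambda\sqrt{1+\eta}$ in place of $\Lambda$. For $b=1-n,\dots,n-1$ in turn, list the oblique pair with vector $y\otimes e_b$, followed by the Euclidean pair with vector $\iota_ba_b$.

This list is triangular. The functional $f\otimes e_b$ annihilates $y\otimes e_c$ for $c>b$, and it annihilates $\iota_ca_c$ for $c\ge b$ because $f(p')=0$. For $c>b$, the vector $\iota_ba_b$ is orthogonal to $y\otimes e_c$ because $p\perp y$, and to $\iota_ca_c$ by Lemma 4.1.

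Put $x_b=\sum_{c\ge b}a_c$. The identity
$$\iota_{b-1}x_b-\iota_bx_{b+1}=\theta x_b(b)\,y\otimes e_b+\iota_ba_b$$
specifies the scalars $t_k$. The full sum telescopes to $\iota_{-n}\sum_ba_b$, and the part with $b\ge1$ telescopes to $\iota_0\sum_{b\ge1}a_b$. This proves (5).

Finally, all listed vectors lie in $E\otimes H$ for some finite-dimensional $H\subset\ell_2(\mathbb Z)$ containing the vectors $e_b$, $|b|<n$. Complete these to an orthonormal basis of $H$ to identify $H$ with $\mathbb R^L$. ∎

**Where it holds / where not.** Suppose a norm on $E$ is not a multiple of $|\cdot|$. By (1), applied along the Euclidean circle, some $y\ne0$ has a norming functional $f$ as required in Lemma 4.2. The size of the discrepancy does not matter. The Euclidean pairs, however, need not be norming pairs. The next section removes this obstacle.

## 5. Spreading Norms and Second Moments

Let $E$ be a finite-dimensional Euclidean space. A *word* is a finite sequence $u$ of *letters* $u(i)\in E$, identified with its extension by zeros. Put $|u|^2=\sum_i|u(i)|^2$.

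**Definition 5.1 (Admissible norms).** A norm on words is *admissible* if, for some finite $C$ and $K$:

1. $C^{-1}|u|\le\|u\|\le C|u|$;
2. inserting zero letters does not change the norm;
3. the completion $Y$ is uniformly convex, and $\kappa(Y)\le K$.

For such a norm, *replacing letters by zero does not increase the norm*. Indeed, insert $S-1$ zeros next to a letter $a$, and average over the $S$ possible positions of $a$. The average has norm at most $\|u\|$, and it is within $C|a|/\sqrt S$ of the word with $a$ erased. Let $S\to\infty$. We call this property *suppression*.

All word norms in this section are admissible.

**Lemma 5.2 (Replacement).** *Fix $T$ and $B$. Let $(\xi_i)_{i\le M}$ and $(\xi_i')_{i\le M}$ each be a family of independent, finitely valued random words of length $T$, with $|\xi_i|,|\xi_i'|\le B/\sqrt M$. Assume*
$$\mathbb E[\xi_i(j)\otimes\xi_i(j)]=\mathbb E[\xi_i'(j)\otimes\xi_i'(j)]\quad\text{for all }i,j.$$
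*Then $\mathbb E\|\xi_1\cdots\xi_M\|^2-\mathbb E\|\xi'_1\cdots\xi'_M\|^2\to0$ as $M\to\infty$, uniformly over all such families.*

*Proof.* **Step 1: centered words.** Assume first that $\xi_i$ and $\xi_i'$ have mean zero and the same covariance on $E^T$. Take the two families independent of each other, and regard $\xi_i,\xi_i'$ as supported on the $i$-th block of $T$ places. Put
$$\zeta_i=\xi_i\cos t+\xi_i'\sin t,\qquad D=\sum_i\zeta_i,\qquad\beta=2B/\sqrt M.$$
Then $\zeta_i$ and $\dot\zeta_i$ are centered and bounded by $\beta$, and $\mathbb E[\zeta_i\otimes\dot\zeta_i]=0$. By (1), it suffices to show that $\mathbb E\,JD(\dot D)\to0$ uniformly in $t\in[0,\pi/2]$.

Choose an orthonormal basis in each block. This splits $\dot D$ into $T\dim E$ sums of the form $\beta\sum_i\psi_iu_i$, where $u_i$ is a fixed unit vector in block $i$ and $\psi_i=\langle\dot\zeta_i,u_i\rangle/\beta$. Consider one such sum. We have
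$$|\psi_i|\le1,\qquad\mathbb E\psi_i=0,\qquad\mathbb E[\psi_i\zeta_i]=0.$$
Introduce signs $s_i$ with $\mathbb P(s_i=\pm1\mid\xi_i,\xi_i')=(1\pm\psi_i)/2$, keeping the triples $(\xi_i,\xi_i',s_i)$ independent. With $x=\beta\sum_is_iu_i$,
$$\mathbb E\,JD\Big(\beta\sum_i\psi_iu_i\Big)=\mathbb E\,JD(x).$$

Now condition on all the signs. The vector $x$ becomes deterministic, with $|x|=2B$. The $\zeta_i$ remain independent. They also remain centered, since
$$\mathbb E[\zeta_i\mid s_i=\pm1]=\mathbb E[(1\pm\psi_i)\zeta_i]=0.$$
The blocks are orthogonal, so $|D|\le2B$ and $\mathbb E[\langle D,u\rangle^2\mid s]\le\beta^2|u|^2$. Lemma 3.4 applies to $D/(2B)$ with parameter $1/M$, and gives the required uniform convergence.

**Step 2: the general case.** Fix $S$. Replace every letter $a$ by the word $a\otimes e_\nu$ of length $S$, with independent uniform indices $\nu\in\{1,\dots,S\}$. Norms do not change. Next replace each $e_\nu$ by $e_\nu-\mathbb Ee_\nu$. This moves the whole word by at most $B/\sqrt S$ in $|\cdot|$.

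The new blocks have length $TS$, are centered, and obey the same bound. Their $T$ sub-blocks are uncorrelated, with covariances $\mathbb E[\xi_i(j)\otimes\xi_i(j)]\otimes\operatorname{Cov}(e_\nu)$. Step 1 therefore applies to them. The original difference is thus at most $4C^2B^2/\sqrt S+o(1)$ in absolute value. Let $S\to\infty$. ∎

**Proposition 5.3 (Exact doubling).** *Every word satisfies $\|uu\|=\sqrt2\,\|u\|$.*

*Proof.* If $|u|=1$, then $w\mapsto\|(w_1u)(w_2u)\cdots\|$ is an admissible norm on scalar words. So we may assume $E=\mathbb R$. It suffices to show that the norm is a multiple of $|\cdot|$ on the plane $F$ of two-letter words. Put
$$c_n=\|n^{-1/2}(1,\dots,1)\|,\qquad\mathcal F_n(B)=\{w\in\mathbb R^n:\ |w|=1,\ \max_i|w_i|\le B/\sqrt n\}.$$

**Step 1: for fixed $B\ge1$, $\|w\|=c_n+o(1)$ uniformly on $\mathcal F_n(B)$.** Fix an integer $q\ge1$. Choose integers $m_i\ge0$ with $\sum_im_i=qn$ and $|m_i-qnw_i^2|\le1$. Let $\tilde w_i=\pm\sqrt{m_i/(qn)}$, with the sign of $w_i$. Then
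$$|w-\tilde w|^2\le\sum_i|w_i^2-\tilde w_i^2|\le1/q.$$
Use blocks of length $\lceil qB^2\rceil+1$. Let $\xi_i$ carry the single letter $\tilde w_i$ at a uniformly chosen one of its first $m_i$ places. Let $\xi_i'$ carry $(qn)^{-1/2}$ at each of those places. All other letters are zero.

Lemma 5.2 gives $\|\tilde w\|=c_{qn}+o(1)$. Hence the norms of any two elements of $\mathcal F_n(B)$ differ by at most $2C/\sqrt q+o(1)$. Since $q$ is arbitrary, the claim follows.

**Step 2: for fixed $B_0$, the functional $\langle v,\cdot\rangle$ is $o(1)$-norming for $v$ in $\mathbb R^n$, uniformly for $v\in\mathcal F_n(B_0)$.** Let $\|z\|\le1$. Obtain $z'$ by erasing the coordinates of modulus greater than $B/\sqrt n$. Suppression gives $\|z'\|\le1$, and
$$|\langle v,z-z'\rangle|\le(B_0/B)|z|^2\le B_0C^2/B.$$
Either $|z'|\le1/C\le1/c_n$, or $z'/|z'|\in\mathcal F_n(BC)$. In the second case, Step 1 gives $|z'|\le1/c_n+o(1)$. Since $B$ is arbitrary, the functional has norm at most $1/c_n+o(1)$. It takes the value $1$ at $v$, and $\|v\|=c_n+o(1)$.

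**Step 3: running the amplifier in two bases.** Suppose the norm on $F$ is not a multiple of $|\cdot|$. Apply Lemma 4.2 to a suitable norming pair $(y,f)$ of $F$, with $\Lambda=C^2K$.

Let $M$ be a large power of two. Identify $F\otimes\mathbb R^L\otimes\mathbb R^M$ with the words of length $n=2LM$, each copy of $F$ occupying two consecutive places. For each $k$, choose an orthonormal basis $(h_{k,m})_{m\le M}$ of $\mathbb R^M$. If pair $k$ is oblique, take the standard basis. If it is Euclidean, take the Walsh basis, whose entries are $\pm M^{-1/2}$. The pairs
$$(v_k\otimes h_{k,m},\ g_k\otimes h_{k,m}),\qquad k\le j,\ m\le M,$$
are triangular in lexicographic order. The oblique ones are norming, by suppression. The Euclidean ones are $o(1)$-norming as $M\to\infty$, by Step 2 with $B_0=\sqrt{2L}$.

Lemma 3.2 gives an operator $R$ with $\|R\|\le K$. It fixes $v_k\otimes h$ for all $k>j$ and all $h$, and it maps each displayed vector to a vector of norm $o(1)$, uniformly in $k$ and $m$. The Hilbert–Schmidt norm of $h\mapsto R(v_k\otimes h)$ does not depend on the basis, so
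$$\frac1M\sum_m\sum_{k\le j}|R(v_k\otimes e_m)|^2=\frac1M\sum_m\sum_{k\le j}|R(v_k\otimes h_{k,m})|^2=o(1).$$
Thus, for some $m$, all the vectors $R(v_k\otimes e_m)$ with $k\le j$ are $o(1)$. Applying $R$ to $\sum_kt_kv_k\otimes e_m$ gives
$$\Big|\sum_{k>j}t_kv_k\Big|\le C^2K\Big|\sum_kt_kv_k\Big|+o(1).$$
This contradicts (5). ∎

**Proposition 5.4 (Second moments determine the norm).** *If $\Gamma(u)=\Gamma(u')$, then $\|u\|=\|u'\|$.*

*Proof.* Pad both words to a common length $\ell$, and let $M,N$ be powers of two. Let $\xi_1,\dots,\xi_M$ be independent cyclic shifts of $(MN)^{-1/2}u^N$, each by a uniform number of places in $\{0,\dots,\ell-1\}$. Every letter then has second moment $\Gamma(u)/(\ell MN)$.

A cyclic shift of $u^N$ consists of $u^{N-1}$ and two end fragments, which together contain the letters of one copy of $u$. Erasing the fragments in all blocks changes $\|\xi_1\cdots\xi_M\|$ by at most $C|u|/\sqrt N$. Up to zero letters, it leaves $(MN)^{-1/2}u^{M(N-1)}$. That word is within $C|u|/\sqrt N$ of $(MN)^{-1/2}u^{MN}$, whose norm is $\|u\|$ by Proposition 5.3. Hence
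$$\big|\,\|\xi_1\cdots\xi_M\|-\|u\|\,\big|\le2C|u|/\sqrt N.$$
Make the same construction for $u'$ and apply Lemma 5.2. Let $M\to\infty$, and then $N\to\infty$. ∎

**Proposition 5.5 (The alphabet is Euclidean).** *If $\dim E=2$, the norm on one-letter words comes from an inner product.*

*Proof.* Write words as matrices with two rows, so that $\Gamma(u)=uu^\top$. By Proposition 5.4, right multiplication by an orthogonal matrix preserves the norm.

**Step 1: the inner product.** Let $z\mapsto\operatorname{tr}(A^\top z)$ be norming for the identity matrix $I$ among two-letter words. By strict convexity, $\operatorname{tr}(A^\top O)<\operatorname{tr}A$ for every orthogonal $O\ne I$. For any polar decomposition $A=OP$ we have $\operatorname{tr}(A^\top O)=\operatorname{tr}P\ge\operatorname{tr}A$, so $O=I$. A singular matrix has more than one orthogonal polar factor. Hence $A$ is positive definite.

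Put $\langle u,z\rangle_A=\operatorname{tr}(u^\top Az)$. By suppression, $\langle I,\cdot\rangle_A$ is norming for $I$ among all words. Any word with $\Gamma(d)=\tau I$ has the form $\sqrt\tau\,(I\ \ 0)\,O$ with $O$ orthogonal. Therefore
$$\Gamma(d)=\tau I,\ \tau>0\quad\Longrightarrow\quad\langle d,\cdot\rangle_A\text{ is norming for }d.\tag{6}$$

**Step 2: making the Euclidean pairs norming.** Suppose the one-letter norm is not a multiple of $|\cdot|_A$. Apply Lemma 4.2 to $(E,\langle\cdot,\cdot\rangle_A)$ and a suitable norming pair $(y,f)$. Take $\Lambda$ so large that
$$\Big\|\sum_{k>j}t_kv_k\Big\|>K\Big\|\sum_kt_kv_k\Big\|.\tag{7}$$
The oblique pairs are norming, by suppression.

For each Euclidean pair, choose $m\ge2$ so large that $\tau=m|v_k|_A^2/\operatorname{tr}A$ satisfies $\tau I\succeq\Gamma(v_k)$. Choose a two-letter word $r$ with $\Gamma(r)=\tau I-\Gamma(v_k)$. Then $|r|_A^2=(m-1)|v_k|_A^2$. Let $\sigma_1,\dots,\sigma_m\in\mathbb R^m$ be unit vectors with sum zero and mutual inner products $-1/(m-1)$. Put
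$$d_{k,a}=v_k+r\otimes\sigma_a\qquad(1\le a\le m),$$
where the second summand occupies $2m$ new places reserved for this $k$. These vectors are mutually $A$-orthogonal, their average is $v_k$, and $\Gamma(d_{k,a})=\tau I$.

Replace pair $k$ by the $m$ pairs $(d_{k,a},\langle d_{k,a},\cdot\rangle_A)$, with coefficients $t_k/m$. The list remains triangular, since different indices $k$ use disjoint new places. By (6), every pair is now norming. Both sums in (7) are unchanged, which contradicts $\kappa(Y)\le K$. ∎

## 6. Rigidity of Nested Anchoring

**Theorem 6.1 (Bounded orbits force asymptotically Euclidean geometry).** *Let $X$ be uniformly convex and anchor-stable. Then:*

1. *$X$ is isomorphic to a Hilbert space.*
2. *$\Delta(x_n,y_n)\to0$ for all weakly null sequences $(x_n)$ and $(y_n)$.*
3. *For every $\varepsilon>0$, there is a closed subspace of finite codimension on whose unit ball $|\Delta|\le\varepsilon$.*

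*Proof.* **Part 1.** By Proposition 3.1, every separable closed subspace is isomorphic to a Hilbert space. The finite-dimensional subspaces are therefore uniformly isomorphic to Euclidean spaces, since any sequence of them lies in one separable subspace. Take a limit of the corresponding inner products along an ultrafilter refining the order by inclusion. This gives an equivalent Hilbert norm on $X$, say $C^{-1}|x|\le\|x\|\le C|x|$.

**Part 2.** Suppose, after passing to a subsequence, that $|\Delta(x_n,y_n)|\ge\varepsilon>0$. We may assume $X$ is separable. Take $V$ from Proposition 3.1. A bounded projection onto $V$ changes weakly null sequences by norm-null sequences. After decreasing $\varepsilon$ and discarding finitely many terms, we may therefore assume $x_n,y_n\in V$.

Let $E=\mathbb R^2$ and $T_n(\alpha,\beta)=\alpha x_n+\beta y_n$. Taking all limits along a fixed free ultrafilter, define
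$$\langle a,b\rangle_E=\lim_n\langle T_na,T_nb\rangle,\qquad\|u\|=\lim_{n_1}\cdots\lim_{n_\ell}\Big\|\sum_{i\le\ell}T_{n_i}u(i)\Big\|.$$
On one-letter words, this seminorm violates the parallelogram law. A seminorm on a plane with nontrivial kernel is the absolute value of a linear form, and satisfies that law. So the one-letter seminorm is a norm, and $\langle\cdot,\cdot\rangle_E$ is positive definite.

We check Definition 5.1. Weak nullity gives
$$\lim_{n_1}\cdots\lim_{n_\ell}\Big|\sum_iT_{n_i}u(i)\Big|^2=\sum_i|u(i)|_E^2,$$
which proves the first condition. The second is immediate. For fixed $\ell$, we can choose $n_1,\dots,n_\ell$ successively so as to approximate the iterated limit on a fine finite net of the unit sphere of $E^\ell$. The $T_n$ are uniformly bounded, so the completed word space is finitely representable in $V$. Corollary 3.3 gives the third condition.

Proposition 5.5 now contradicts the failure of the parallelogram law.

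**Part 3.** Otherwise, choose successively pairs $(x_n,y_n)$ in the unit ball with $|\Delta(x_n,y_n)|>\varepsilon$, each pair orthogonal to all earlier ones for the equivalent Hilbert norm. Both sequences are weakly null, contrary to Part 2. ∎

**Corollary 6.2 (Exact classification for shift-invariant norms).** *Suppose there are linear isometries $U_n:X\to X$ with $U_nx\to0$ weakly for every $x$. Then the following are equivalent:*

- *every orbit of every anchor chain converges to the common point;*
- *every such orbit is bounded;*
- *the norm of $X$ comes from an inner product.*

*Proof.* If orbits are bounded, then $\Delta(x,y)=\Delta(U_nx,U_ny)\to0$, so the parallelogram law holds. Convergence in Hilbert space is classical, and is also the case $q=0$ of Proposition 8.1. ∎

**Where it holds / where not.** The corollary covers $\ell_p$, $L_p(\mathbb R^d)$ and $W^{s,p}(\mathbb R^d)$ for $1<p<\infty$. It also covers every equivalent, uniformly convex, translation-invariant norm on $\ell_2(\mathbb Z)$ or $L_2(\mathbb R^d)$, however close to the usual one. The invariance assumption cannot be dropped (Example 8.2).

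**Corollary 6.3 (Dimension-free form).** *Fix $K$, $\varepsilon>0$, and a function $\omega_0$ with $\omega_0(t)\to0$ as $t\to0$. There is an integer $m$ such that every space $X$, of any dimension, with $\omega_X\le\omega_0$ and $\kappa(X)\le K$ has a closed subspace of codimension at most $m$ on whose unit ball $|\Delta|\le\varepsilon$.*

*Proof.* Suppose $X_m$ is a counterexample for each $m$, and let $Z$ be their ultraproduct along a free ultrafilter. It is uniformly convex. Each of its finite-dimensional subspaces embeds almost isometrically into some $X_m$, so the proof of Corollary 3.3 gives $\kappa(Z)\le K$. By Theorem 6.1, there are $\varphi^1,\dots,\varphi^r\in Z^*$ such that $|\Delta|\le\varepsilon/2$ on the unit ball of their common kernel.

The ultraproduct of the duals $X_m^*$ is a closed norming subspace of $Z^*$, so by reflexivity it equals $Z^*$. Write $\varphi^i=(\varphi^i_m)_m$. For $m\ge r$, the unit ball of $\bigcap_i\ker\varphi^i_m$ contains a pair with $|\Delta|>\varepsilon$. These pairs define a pair in the unit ball of $\bigcap_i\ker\varphi^i$ with $|\Delta|\ge\varepsilon$, a contradiction. ∎

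## 7. Evidence Map (assumptions → proof devices)

*Table 2. Dependencies of the main results.*

| Result | Assumption | Proof device |
|---|---|---|
| Proposition 3.1 | Bounded orbits; separability | Linear flag projections; Banach–Steinhaus; [9] |
| Lemma 4.2 | One oblique pair | Conformal map onto an ellipse |
| Propositions 5.3–5.5 | Admissible word norm | Moment replacement; Walsh basis; regular simplex |
| Theorem 6.1 | Bounded orbits | Reduction to a word norm |
| Propositions 8.1, 8.3 | Explicit norms on $\ell_2$ | Gram matrix estimates |
| Proposition 8.5 | $L_p$ norm | One-step constant [6, 10]; tensor powers |

## 8. Geometries: Convergent, Slowly Divergent, Exponentially Divergent

The norms in §§8.1–8.2 have the form $\|x\|^2=|x|^2+q(x)^2$ on $\ell_2$, with $q$ a continuous seminorm. They are uniformly convex, because
$$\Big\|\frac{a+b}2\Big\|^2\le\frac{\|a\|^2+\|b\|^2}2-\frac{|a-b|^2}4.$$

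### 8.1 Convergence without Euclidean planes

**Proposition 8.1 (Hilbert–Schmidt perturbations).** *If $q(x)\le|Tx|$ for an operator with $\|T\|_{HS}^2\le1/3$, then every orbit of every anchor chain converges in norm to the common point.*

*Proof.* Let $(d_k)$ be semi-orthogonal, with $|d_k|=1$ and Gram matrix $G$. For $k<l$, expanding $\|d_k+td_l\|^2\ge\|d_k\|^2$ near $t=0$ gives $|G_{kl}|\le q(d_k)q(d_l)$. Hence
$$\|G-I\|\le\sum_k|Td_k|^2\le\|T\|_{HS}^2\|G\|\le\tfrac13\|G\|.$$
It follows that $\|G-I\|\le1/2$. By rescaling, every semi-orthogonal sequence satisfies
$$\frac12\sum_k|d_k|^2\le\Big|\sum_kd_k\Big|^2\le\frac32\sum_k|d_k|^2.\tag{8}$$
Applied to (3), the left inequality gives $\sum_k|x_{k-1}-x_k|^2\le2|x_0|^2$. The right inequality then shows that $(x_k)$ is Cauchy. Its limit lies in every anchor. ∎

**Example 8.2 (The defect need not vanish on any plane).** Take $q(x)=\max_{i\ge1}2^{-i}|x(i)|$. Proposition 8.1 applies with $T=\operatorname{diag}(2^{-i})$. On any plane, only finitely many indices affect the maximum. So $q$ is a polyhedral norm there, and $q^2$ is not a quadratic form. All orbits converge, yet no two-dimensional subspace is Euclidean. In particular, one cannot take $\varepsilon=0$ in Theorem 6.1(3).

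### 8.2 Divergence with an exponentially long delay

**Proposition 8.3 (Slow divergence).** *Let $X_\eta$ be $\ell_2$ with $\|x\|^2=|x|^2+\eta\|x\|_\infty^2$, where $\eta>0$. Some anchor chain in $X_\eta$ has an unbounded orbit. However, every orbit satisfies*
$$\|x_n\|\le2\|x_0\|\qquad\text{for }n<2^{\lfloor1/(6\eta)\rfloor}.$$

*Proof.* The first assertion is Corollary 6.2, applied to the right shifts. For the second we may assume $n\ge1$, and hence $\eta\le1/6$.

Let $d_1,\dots,d_N$ be semi-orthogonal, with $N\le n+1$, $|d_k|=1$ and Gram matrix $G$. By the subdifferential sum rule, the norming functionals in (2) can be scaled to have the form $\langle d_k+\eta u_k,\cdot\rangle$. Here $u_k(i)=\lambda_k(i)d_k(i)$ for a probability vector $\lambda_k$. Jensen's inequality gives
$$\sum_k\langle u_k,z\rangle^2\le\sum_iz(i)^2\sum_kd_k(i)^2\le\|G\|\,|z|^2.$$
Thus the matrix $U=(\langle u_k,d_l\rangle)$ has norm at most $\|G\|$. By (2), $G_{kl}=-\eta U_{kl}$ for $k<l$.

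Dyadic splitting writes the strictly upper triangular part of $U$ as a sum of $\lceil\log_2N\rceil$ matrices. Each consists of submatrices of $U$ with disjoint sets of rows and columns, and so has norm at most $\|U\|$. Therefore
$$\|G-I\|\le2\eta\lceil\log_2N\rceil\|G\|\le\tfrac13\|G\|.$$
So (8) holds for sequences of this length. Applying it to (3) gives $\|x_n\|^2\le2(1+\eta)\|x_0\|^2$. ∎

**Example 8.4 (The necessary conditions are not sufficient).** Since $\kappa(X_{1/m})=\infty$, there are finite-dimensional subspaces $F_m\subset X_{1/m}$ with $\kappa(F_m)>m$. Their $\ell_2$-sum satisfies all three conclusions of Theorem 6.1, because its tails are arbitrarily close to Hilbert spaces. In each $F_m$, choose a flag ending at $\{0\}$ with some $\|R_n\|>m$. Run these flags one after another, leaving later summands unconstrained. By Banach–Steinhaus, the resulting anchor chain has an unbounded orbit.

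### 8.3 The exact envelope in $L_p$

For $1<p<\infty$, put
$$C_p=\max_{0\le\alpha\le1}\big(\alpha^{p-1}+(1-\alpha)^{p-1}\big)^{1/p}\big(\alpha^{1/(p-1)}+(1-\alpha)^{1/(p-1)}\big)^{1-1/p}.$$
We use the following result of Franchetti [6], in the form stated in [10, §1]. *On every probability space, $\|\xi-\mathbb E\xi\|_p\le C_p\|\xi\|_p$. Equality holds for some nonzero $\xi$ on a suitable two-point space.* The equality case of Hölder's inequality shows that $C_p>1$ when $p\ne2$.

**Proposition 8.5 (Nesting saves nothing in $L_p$).** *Let $L_p(\mu)$ be infinite-dimensional, with $1<p<\infty$ and $p\ne2$. The maximum of $\|x_n\|/\|x_0\|$ over all anchor chains and all $x_0\ne0$ is exactly $C_p^{\,n}$. Moreover, some single orbit satisfies $\|x_n\|\ge n^{-2}C_p^{\,n}$ for all $n\ge1$.*

*Proof.* For the upper bound, let $V$ be a closed subspace, and put $w=P_Vx$ and $d=x-w$. We may assume $d\ne0$. Optimality gives $\int|d|^{p-1}\operatorname{sgn}(d)\,w\,d\mu=0$. Under the probability measure proportional to $|d|^p\,d\mu$, the function $\xi=x/d$ therefore has mean $1$, and $\xi-1=w/d$. The quoted inequality yields
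$$\int_{d\ne0}|w|^p\,d\mu\le C_p^p\int_{d\ne0}|x|^p\,d\mu.$$
Elsewhere $w=x$. Hence $\|w\|\le C_p\|x\|$, and we iterate.

For the lower bound, we work in an isometric copy of $\ell_p$. The extremal pair $\xi$, $\xi-\mathbb E\xi$ gives $a,b\in\ell_p^2$ with $\|a\|=1$, $\|b\|=C_p$ and $P_{\mathbb Rb}a=b$. In $\ell_p^{2^n}=(\ell_p^2)^{\otimes n}$, put
$$W_k^{(n)}=b^{\otimes k}\otimes(\ell_p^2)^{\otimes(n-k)},\qquad x_k^{(n)}=b^{\otimes k}\otimes a^{\otimes(n-k)}\qquad(0\le k\le n),$$
and $W_k^{(n)}=\{0\}$ for $k>n$. Projecting $x^{(n)}_{k-1}$ onto $W^{(n)}_k$ splits into independent problems, each of which projects a multiple of $a$ onto $\mathbb Rb$. The result is $x_k^{(n)}$, whose norm is $C_p^k$.

Finally, in the $\ell_p$-sum of these spaces, take the anchors $\bigoplus_nW_k^{(n)}$ and the initial point $(n^{-2}x_0^{(n)})_{n\ge1}$. The projections act separately on the summands. After $n$ steps, the $n$-th summand has norm $n^{-2}C_p^n$. ∎

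## 9. Deployment Choices, Risks, and Mitigations

**Geometry.** Uniform convexity makes each anchor step well defined, but does not keep orbits bounded. In $\ell_4$, the distance to the common point can grow by the factor $C_4\approx1.21$ per step. *Mitigation:* project in a Hilbert norm, or in a norm covered by Proposition 8.1. Nonexpansive retractions, as in [1, §9.1], keep orbits bounded when they exist.

**Numerical checks.** For $\eta=10^{-3}$, the space $X_\eta$ has unbounded orbits, yet no orbit exceeds twice its initial distance in fewer than $2^{166}$ steps. *Mitigation:* for a shift-invariant norm, test the parallelogram law. By Corollary 6.2, one violation proves instability.

## Future Work

**An exact criterion.** Corollary 6.2 settles the shift-invariant case. For general norms we have necessary conditions and a sufficient condition, but no characterization. We also do not know whether boundedness of all orbits implies their convergence.

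**Rates.** The proof of Corollary 6.3 gives no explicit codimension. The dependence of $m$ on $\varepsilon$ remains open.
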